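# Hemicontinuous pseudomonotone operators and the penalty method for bilevel equilibrium problems: a threshold at dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the semicontinuity assumption in Alleche's penalty theorem can be weakened. The problem is posed on $\mathbb R^n$. Its lower level is given by a pseudomonotone operator $F$ which is continuous along lines and has a zero. Its upper level is given by $H-w$, where $H$ is continuous and strongly monotone and $w\in\mathbb R^n$. Suppose that $F$ is continuous at its zeros. For $n=2$ and all $w$ outside countably many half-lines, every penalized problem is solvable and suitable solutions converge to the bilevel solution. The same holds for almost every $w$ in any dimension if $H$ and $F/\|F\|$ are locally Lipschitz. For $n\ge3$, however, we construct $F$ such that, for every locally Lipschitz $H$, the vectors $w$ in any ball that give a solvable penalized problem form a set whose measure tends to zero with the penalty parameter, at any prescribed rate.

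**Keywords** Bilevel equilibrium problem · Penalized equilibrium problem · Hemicontinuity · Pseudomonotonicity · Darboux property

**Mathematics Subject Classification** 26B05 · 47H05 · 65K10 · 90C33

## 1 Introduction

Let $F,H:\mathbb R^n\to\mathbb R^n$ be two operators, let $w\in\mathbb R^n$, and put
$$\psi(x,y)=\langle F(x),y-x\rangle,\qquad \phi(x,y)=\langle H(x)-w,y-x\rangle .$$
The equilibrium problem for $\psi$ on $\mathbb R^n$ has the solution set $S=F^{-1}(0)$. We are concerned with the bilevel problem
$$\text{find } x^*\in S \text{ such that } \phi(x^*,y)\ge0\quad\forall y\in S. \tag{BEP}$$
The penalty method replaces it by the equilibrium problem for $\psi+\epsilon\phi$ with $\epsilon>0$, which reads
$$\text{find } x\in\mathbb R^n \text{ such that } F(x)+\epsilon\,(H(x)-w)=0. \tag{PEP}$$
When $H$ is the identity, this is Tikhonov regularization centred at $w$.

Chadli, Chbani and Riahi [6] treated the method for monotone lower levels, and Dinh and Muu [8] for pseudomonotone ones. Related regularization results concern pseudomonotone bifunctions [14], mappings with the so-called variational inequality property [13], and Brézis pseudomonotone operators [3]. Alleche [1, Theorem 3] obtained solvability and convergence when $\psi$ and $\phi$ are upper semicontinuous in the first variable only at the points of a compact set $K$. This set serves for the coercivity of $\phi$, and it contains a coercivity set $A$ of $\psi$, so that $S\subset A\subset K$. He observed that [6] requires only upper hemicontinuity of $\psi$, and proposed this difference for investigation.

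We ask whether it is enough for a pseudomonotone $\psi$ to be semicontinuous on $A$, or just on $S$, and hemicontinuous elsewhere. A monotone hemicontinuous operator on $\mathbb R^n$ is continuous [15], so the difficulty is caused by pseudomonotonicity. One unsolvable problem could be an accident that disappears under perturbation. We therefore let $w$ vary and measure the set on which the method fails.

The answer depends on the dimension. Let $H$ be continuous and strongly monotone. In the plane, the exceptional vectors $w$ lie on countably many half-lines (Theorem 2), and a whole half-line can occur (Example 1). In any dimension they form a null set if $H$ and the direction of $F$ are locally Lipschitz (Theorem 3). Our main result shows that the condition on the direction cannot be removed when $n\ge3$. Given any sequence $\epsilon_k\to0$, there is one lower level such that, for every locally Lipschitz $H$ and almost every $w$, only finitely many of the penalized problems have a solution (Theorem 4 and Corollary 1). This lower level satisfies the hypotheses of both existence theorems of [1]. We also show that semicontinuity on $S$ is indispensable, even in the plane (Example 2).

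## 2 On hemicontinuity of functions and operators

A map on a Euclidean space is called *hemicontinuous* if its restriction to every line is continuous. A *continuum* is a nonempty compact connected set. We write $|E|$ for the outer Lebesgue measure of a set $E$, and $\mathbb R_+=[0,\infty)$.

The bifunction $\psi$ is upper semicontinuous in its first variable on a set with respect to $\mathbb R^n$, in the sense of [1], exactly when $F$ is continuous at every point of that set. Indeed, let $x_k\to x$ and $\limsup_k\psi(x_k,y)\le\psi(x,y)$ for all $y$. If a subsequence of $F(x_k)$ tended to infinity with limiting direction $v$, the choice $y=x+v$ would give a contradiction. Every cluster value $v$ satisfies $\langle v-F(x),y-x\rangle\le0$ for all $y$, so $v=F(x)$. The converse is clear.

In the same way, $\psi$ is upper semicontinuous along lines exactly when $F$ is hemicontinuous. This is the usual upper hemicontinuity. It implies the weaker sequential notion of [1], so our examples apply to both notions. Our positive results use the usual one.

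The operator $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. The gradient of a convex function, multiplied by any positive function, is pseudomonotone. The first lemma is a continuity property of the kind studied in [11]. We include its short proof.

**Lemma 1** *If $F$ is pseudomonotone and hemicontinuous, then $S$ is closed and $u=F/\|F\|$ is continuous on $\mathbb R^n\setminus S$.*

*Proof* Let $x_k\to x\notin S$ and $\langle F(x),e\rangle>0$. For a small $s>0$, the point $y=x-se$ satisfies $\langle F(y),x-y\rangle>0$. Hence $\langle F(y),x_k-y\rangle>0$ for large $k$, and pseudomonotonicity gives $\langle F(x_k),x_k-y\rangle>0$. Thus $x_k\notin S$, and every cluster value $v$ of $u(x_k)$ satisfies $\langle v,e\rangle\ge0$. This holds whenever $\langle u(x),e\rangle>0$, so $v=u(x)$. ∎

We say that $a:\mathbb R^m\to\mathbb R$ has the *crossing property* on a set $\Gamma$ if, for every continuous $h:\mathbb R^m\to\mathbb R$, the function $a-h$ has a zero in $\Gamma$ whenever it takes both signs there. The covering argument in the next proof goes back to the work of Hamilton [12] and Stallings [17] on peripherally continuous maps.

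**Lemma 2** *For every hemicontinuous $a:\mathbb R^2\to\mathbb R$, there is a countable set $N$ such that $a$ has the crossing property on every continuum disjoint from $N$.*

*Proof* Call a point $d$ *$\eta$-enclosed* if it lies in an open parallelogram of diameter less than $\eta$ on whose boundary $|a-a(d)|<\eta$. We first show that all but countably many points are $\eta$-enclosed.

Fix pairwise nonparallel unit vectors $e_1,e_2,e_3$ and nonzero linear forms $l_i$ with $l_i(e_i)=0$. By hemicontinuity, the plane is covered by the sets
$$E_{c,m}=\{x: |a(x+se_i)-c|<\eta/2 \text{ for } |s|\le 1/m,\ i=1,2,3\},\qquad c\in\mathbb Q,\ m\in\mathbb N.$$
Let $E$ consist of the points of $E_{c,m}$ that lie in a given disc of radius $r$ and are not $\eta$-enclosed. It suffices to show that $E$ is finite when $r$ is small in terms of $m$ and $\eta$.

Two of the forms determine a point. Hence at most twelve points of $E$ give an extreme value on $E$ to two or more of the forms. Suppose that $E$ contains another point $d$. For two indices $i$, the number $l_i(d)$ lies strictly between the values of $l_i$ at two points of $E$. Draw the lines through these points parallel to the corresponding $e_i$. The four lines bound a parallelogram of diameter $O(r)$ with $d$ in its interior. Each side is within distance $O(r)$ of the point that defines it. For small $r$, we therefore have $|a-c|<\eta/2$ on the boundary. So $d$ is $\eta$-enclosed, a contradiction.

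Let $N$ be the countable set of points that are not $(1/k)$-enclosed for some $k$. Let $\Gamma$ be a continuum disjoint from $N$. Suppose that $\sigma=a-h$ has no zero in $\Gamma$, while $\sigma(p)<0<\sigma(q)$ with $p,q\in\Gamma$.

Each $x\in\Gamma$ lies in an open parallelogram $R_x$, disjoint from $\{p,q\}\setminus\{x\}$, on whose boundary $\sigma$ has the sign of $\sigma(x)$. Take a minimal finite subcover of $\Gamma$. It includes $R_p$ and $R_q$, and no member contains another. If two members meet, their boundaries must therefore meet, and so they carry the same sign. Since $\Gamma$ is connected, a chain of intersecting members joins $R_p$ to $R_q$. This is a contradiction. ∎

In higher dimensions we use the following known results.

1. The discontinuity points of a hemicontinuous function on $\mathbb R^m$ are covered by countably many graphs of Lipschitz functions over hyperplanes (Slobodnik [16]; see also [7]).
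2. A hemicontinuous function on $\mathbb R^m$ is of the first Baire class [2,18].
3. A function of the first Baire class on an interval has the intermediate value property if its value at each point is a cluster value from each available side (Young's criterion; see [5, Chap. II]).
4. A continuum of finite one-dimensional Hausdorff measure is arcwise connected [10, Chap. 3].

**Lemma 3** *Let $a:\mathbb R^{n+1}\to\mathbb R$ be hemicontinuous, let $O\subset\mathbb R^{n+1}$ be open, and let $\Phi:O\to\mathbb R^n$ be locally Lipschitz. For almost every $w$, the function $a$ has the crossing property on every continuum in $\Phi^{-1}(w)$.*

*Proof* Fix $\eta>0$. We claim that for almost every $w$, each $p\in\Phi^{-1}(w)$ has arbitrarily small neighbourhoods whose boundaries meet $\Phi^{-1}(w)$ only at points where $|a-a(p)|\le2\eta$.

This is clear at continuity points of $a$. By result 1, it is enough to consider the points $p$ of one graph
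$$\{\zeta+\gamma(\zeta)v:\zeta\in U\}$$
with compact closure in $O$. Here $v$ is a unit vector, $U$ is an open ball in $v^\perp$, and $\gamma$ is Lipschitz. Put $\pi(\zeta,s)=\zeta+(\gamma(\zeta)+s)v$. The map $\Psi=\Phi\circ\pi$ is $L$-Lipschitz on $U\times[-s_0,s_0]$ for some $L$ and $s_0>0$.

The sets
$$\{\zeta\in U: |a(\pi(\zeta,s))-c|\le\eta\text{ for }|s|\le1/m\},\qquad c\in\mathbb Q,\ m\in\mathbb N,$$
cover $U$. They are Borel, because rational $s$ suffice in their definition. Hence $U$ is the union of a null set $U_0$ and countably many compact sets $J$, each contained in one of these sets. For each $J$, put
$$V_j=\{\zeta\in U:0<\operatorname{dist}(\zeta,J)<1/j\},\qquad B_j=\liminf_{l\to\infty}\Psi\big(V_j\times\{-1/l,1/l\}\big).$$
Fatou's lemma gives $|B_j|\le2L^n|V_j|$, which tends to zero.

We discard the null set $\bigcap_jB_j$ for each $J$, and the null set $\Psi(U_0\times\{0\})$. We also discard the vectors with infinitely many preimages under $\Psi(\cdot,0)$. They form a null set by the area formula.

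Let $w$ be a remaining vector and $p=\pi(\zeta_0,0)\in\Phi^{-1}(w)$. Then $\zeta_0$ belongs to some $J$, and $w\notin B_j$ for some $j$. Take an arbitrarily small closed ball $U'\subset U$ about $\zeta_0$, of radius less than $1/j$, containing no other preimage of $w$. For infinitely many $l$,
$$w\notin\Psi\big(\partial U'\times[-1/l,1/l]\big)\cup\Psi\big(V_j\times\{-1/l,1/l\}\big).$$
For these $l$, the fibre meets the boundary of $\pi(U'\times[-1/l,1/l])$ only at points $\pi(\zeta,\pm1/l)$ with $\zeta\in J$. For large $l$ we have $|a-a(p)|\le2\eta$ there. This proves the claim.

Now let $w$ satisfy the claim for all $\eta=1/k$. By the coarea formula, we may also assume that compact subsets of $\Phi^{-1}(w)$ have finite length. If $a-h$ takes both signs on a continuum in this fibre, then by result 4 it does so on an arc in that continuum. Every subarc issuing from a point $p$ meets the boundaries of all small neighbourhoods of $p$. By the claim, $a-h$ satisfies Young's condition along the arc. Results 2 and 3 give a zero. ∎

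## 3 The penalty function method under hemicontinuity

We consider the following assumptions.

**(F)** $F$ is pseudomonotone and hemicontinuous on $\mathbb R^n$, $S\ne\emptyset$, and $F$ is continuous at every point of $S$.

**(H)** $H$ is continuous, and $\langle H(x)-H(y),x-y\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$.

Let $W_\epsilon$ be the set of $w$ for which (PEP) is solvable. If $x_0\in S$, pseudomonotonicity gives $\langle F(x),x-x_0\rangle\ge0$ for all $x$. Hence every solution of (PEP) satisfies
$$\mu\|x-x_0\|\le\|w-H(x_0)\|. \tag{1}$$
Put
$$Z_w=\{x\notin S: w-H(x)\in\mathbb R_+F(x)\},\qquad \sigma_\epsilon(x)=\|F(x)\|-\epsilon\|w-H(x)\|.$$
Every zero of $\sigma_\epsilon$ in $Z_w$ solves (PEP).

**Lemma 4** *Under (F) and (H), problem (BEP) has a unique solution $x^*$. If $H(x^*)=w$, then $x^*$ solves (PEP) for every $\epsilon$. Otherwise, the following statements hold:*

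1. *$x^*$ belongs to the closure of $Z_w$;*
2. *for every $\epsilon>0$, the function $\sigma_\epsilon$ takes both signs on some continuum in $Z_w$;*
3. *this continuum can be taken in any given neighbourhood of $x^*$ when $\epsilon$ is small enough.*

*Proof* Put $\widetilde F=\operatorname{dist}(\cdot,S)\,u$ outside $S$, and $\widetilde F=0$ on $S$. This operator is continuous by Lemma 1. For $0\le t\le1$, let
$$T_t=(1-t)\widetilde F+t(H-w).$$
Choose a closed ball $B$ centred at some $x_0\in S$, so large that $\langle H(x)-w,x-x_0\rangle>0$ on $\partial B$. Then $\langle T_t(x),x-x_0\rangle\ge0$ on $\partial B$. Consequently, the fixed points of $x\mapsto \operatorname{proj}_B(x-T_t(x))$ are exactly the zeros of $T_t$ in $B$. They exist by Brouwer's theorem.

We now argue as in [1, Theorem 3]. If $x_t\in B$ is a zero of $T_t$ with $t>0$, then $\langle H(x_t)-w,y-x_t\rangle\ge0$ for all $y\in S$. Also, $\widetilde F(x_t)\to0$ as $t\to0$. Every cluster point therefore solves (BEP). The solution $x^*$ is unique by (H), so all these zeros tend to $x^*$ as $t\downarrow0$.

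The case $H(x^*)=w$ is clear. Otherwise $H\ne w$ on $S$, by uniqueness. The zeros of $T_t$ with $t>0$ then belong to $Z_w$, which proves statement 1.

Fix $t_0\in(0,1]$. Browder's theorem [4] states that a continuous family of self-maps of $B$, indexed by $[0,t_0]$, has a continuum of fixed points in $[0,t_0]\times B$ meeting both ends. Its projection $\Gamma\subset B$ meets $S$, contains a zero $q\notin S$ of $T_{t_0}$, and satisfies $\Gamma\setminus S\subset Z_w$.

If $t_0=1$, then $H(q)=w$, so $\sigma_\epsilon(q)>0$ for every $\epsilon$. If $t_0$ is small, then $\Gamma\setminus S$ is close to $x^*$, and $\sigma_\epsilon(q)>0$ for all small $\epsilon$.

On the compact set $\Gamma\cap S$ we have $\sigma_\epsilon<0$, and $\sigma_\epsilon$ is continuous at its points. So this set has an open neighbourhood $U$ with $\sigma_\epsilon<0$ on $\overline U$. The component of $q$ in $\Gamma\setminus U$ meets $\partial U$, by the boundary bumping theorem [9, Sect. 6.1]. It is the required continuum. ∎

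Two weak forms of solvability hold in every dimension.

**Theorem 1** *Assume (F) and (H).*

1. *For every $\epsilon>0$, the set $W_\epsilon$ is dense in $\mathbb R^n$.*
2. *For every $w$, there are positive parameters $\epsilon_k\to0$ and corresponding solutions of (PEP) that converge to $x^*$.*

*Proof* Fix $w$. We may assume $H(x^*)\ne w$.

The continuum in Lemma 4 contains a point $x$ in the closures of both $\{\sigma_\epsilon<0\}$ and $\{\sigma_\epsilon\ge0\}$. Joining nearby points of these sets by segments, we find zeros $x_k\to x$ of the hemicontinuous function $\sigma_\epsilon$. For large $k$, the vectors
$$H(x_k)+F(x_k)/\epsilon=H(x_k)+\|w-H(x_k)\|\,u(x_k)$$
belong to $W_\epsilon$. They tend to $w$, because $x\in Z_w$ and $u$ is continuous at $x$.

For the second statement, take $x_k\in Z_w$ tending to $x^*$ and put $\epsilon_k=\|F(x_k)\|/\|w-H(x_k)\|$. These numbers tend to zero by the continuity of $F$ at $x^*$. ∎

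The parameters in the second statement depend on $w$, whereas a penalty method normally fixes them in advance. We call $w$ *regular* if (PEP) has a solution $x_\epsilon$ for every $\epsilon>0$, and these solutions can be chosen so that $x_\epsilon\to x^*$ as $\epsilon\to0$. By Lemma 4, $w$ is regular whenever $\|F\|$ has the crossing property on all continua in $Z_w$.

**Theorem 2** *Let $n=2$ and assume (F). There is a countable set $N$ such that, for every $H$ satisfying (H), all vectors outside*
$$\bigcup_{d\in N\setminus S}\big(H(d)+\mathbb R_+F(d)\big)$$
*are regular. In particular, $|\mathbb R^2\setminus W_\epsilon|=0$ for every $\epsilon>0$.*

*Proof* Apply Lemma 2 to $a=\|F\|$. If $w$ is outside the displayed union, then $Z_w\cap N=\emptyset$. ∎

**Theorem 3** *Assume (F) and (H), with $n$ arbitrary. If $H$ is locally Lipschitz and $F/\|F\|$ is locally Lipschitz outside $S$, then almost every $w$ is regular.*

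*Proof* Apply Lemma 3 with $a(x,s)=\|F(x)\|$, $O=(\mathbb R^n\setminus S)\times\mathbb R$ and $\Phi(x,s)=H(x)+su(x)$. The map $x\mapsto(x,\|w-H(x)\|)$ sends continua in $Z_w$ to continua in $\Phi^{-1}(w)$. ∎

We next examine the limits of these statements. The first two examples use the classical device of Genocchi and Peano, which hides a discontinuity along a parabola (see [7]). From now on, $\chi:\mathbb R_+\to[0,1]$ is the continuous function that equals $0$ on $[0,1/2]$, equals $1$ on $[1,\infty)$, and is affine in between.

We shall use the following observation. If $G:\mathbb R\to\mathbb R$ is convex and $\frac12$-Lipschitz, then
$$(r,z)\longmapsto G(r+\|z\|^2)+\tfrac12\|z\|^2\quad\text{is convex.} \tag{2}$$
Indeed, this function is a supremum of functions $mr+(m+\frac12)\|z\|^2+c$ with $|m|\le\frac12$.

**Example 1** *A half-line of irregular vectors in the plane.* Let $H$ be the identity. Let $G$ be a primitive of $g(r)=\operatorname{sign}(r)\min\{|r|^{1/2},1/2\}$, and put
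$$\xi=x_1+x_2^2,\qquad f(x)=G(\xi)+(x_2+1)^2,$$
$$a(x)=\begin{cases}1&\text{if }x_2\ge0,\\[2pt] \frac12+\frac12\chi\big(|\xi|/(2|x_2|^3)\big)&\text{if }x_2<0.\end{cases}$$
The function $a$ is continuous except at the origin, and on each line through the origin it equals $1$ near that point. Thus $F=a\nabla f$ satisfies (F), with $S=\{(-1,-1)\}$. Writing $g$ for $g(\xi)$, problem (PEP) becomes
$$ag=\epsilon(w_1-x_1),\qquad 2a\big(1+(1+g)x_2\big)+\epsilon x_2=\epsilon w_2. \tag{3}$$
If $1<\epsilon w_2<2$, the second equation forces $-2<x_2<0$ and $a>1/2$. Hence $|\xi|>|x_2|^3$.

Take $w_1=0$, $w_2>24$ and $\epsilon=3/(2w_2)<1/16$. The first equation gives $-x_2^2\le x_1\le0$, and then $0\le g\le2\epsilon x_2^2<1/2$. It follows that $|\xi|=g^2\le4\epsilon^2x_2^4\le|x_2|^3$, a contradiction. No vector $(0,w_2)$ with $w_2>24$ is regular.

**Remark 1** The restriction to bifunctions given by operators matters. In Example 1, take instead $G(r)=|r|/2$ and $\psi(x,y)=a(x)(f(y)-f(x))$. This bifunction is pseudomonotone and convex in $y$. In $x$ it is hemicontinuous, and continuous except at the origin. The penalized problem is (3) with $g\in\partial G(\xi)$.

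If $1<\epsilon w_2<2$, we again obtain $-2<x_2<0$ and $\xi\ne0$. Then $g=\frac12\operatorname{sign}\xi$, and the first equation yields $\epsilon(|w_1|+4)>1/4$. For each $\epsilon<1/16$, a nonempty open set of vectors $w$ therefore gives unsolvable problems. So even density fails for general bifunctions.

**Example 2** *Continuity on $S$ cannot be omitted.* Let $n\ge2$ and write $x=(x_1,z)\in\mathbb R\times\mathbb R^{n-1}$. Put
$$\xi=2x_1+\|z\|^2,\qquad f(x)=\tfrac12x_1^2+\tfrac12\max\{x_1+\|z\|^2,0\}^2.$$
Set $a(x)=1$ if $z=0$, and otherwise
$$a(x)=1+\|z\|^{-3}\Big(1-\chi\big(|\xi|/(2\|z\|^{5/2})\big)\Big).$$
As before, $F=a\nabla f$ is pseudomonotone, hemicontinuous and continuous except at the origin. Now $S=\{0\}$.

We have $\nabla f=(\xi,(\xi+\|z\|^2)z)$ where $\xi+\|z\|^2>0$, and $\nabla f=(x_1,0)$ elsewhere. At small nonzero points with $|\xi|\le\|z\|^{5/2}$, this gives $\|F\|\ge1/2$. At points with $|\xi|>\|z\|^{5/2}$, the norm of the $z$-component of $F$ is at most $(\|z\|+\|z\|^{1/2})\|F\|$.

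Let $H$ satisfy (H), and suppose that (PEP) has solutions $x_k$ for parameters $\epsilon_k\to0$. They are bounded by (1), so $F(x_k)\to0$. Since $a\ge1$, we get $x_k\to0$. The two estimates then show that the $z$-component of $w-H(0)$ vanishes.

Thus, for every such $H$ and every $w$ outside one line, (PEP) has no solution for any sufficiently small $\epsilon$. All hypotheses of [1, Theorem 3] hold here, except the semicontinuity of $\psi$ at one point.

## 4 A counterexample in dimension at least three

**Theorem 4** *Let $n\ge3$ and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. There is a bounded operator $F$ on $\mathbb R^n$ with the following properties:*

1. *$F$ satisfies (F), $S=\{0\}$, and $\psi(x,0)<0$ for all $x\neq0$;*
2. *outside the origin, $F$ is the gradient of a convex $C^1$ function multiplied by a positive function;*
3. *for every locally Lipschitz $H$ satisfying (H) and every $R>0$,*
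$$\big|\{w\in W_\epsilon:\|w\|\le R\}\big|\le\omega(\epsilon)\quad\text{for all sufficiently small }\epsilon.$$

By property 1, $\psi$ satisfies the hypotheses of [1, Theorems 1 and 2] with coercivity set $\{0\}$.

We shall make $\|F\|$ a power of two outside certain transition regions. These regions account for few vectors $w$, because the variation of the direction of $F$ is concentrated on a thin bundle of parabolas that they avoid. Along these parabolas, $\|F\|$ jumps. The bundle is built from two Cantor sets with alternating scales, which prevents any line from detecting the jumps. The need for two Cantor coordinates is the reason for assuming $n\ge3$.

Let $\lambda_j=2^{-10^j}$ for $j\ge1$. For $i=1,2$, put
$$P_i=\Big\{\sum_{j\equiv i\ (\mathrm{mod}\ 2)}s_j\lambda_j:\ s_j\in\{-1,0,1\}\Big\}.$$
Let $\nu_i$ be the distribution of this sum when the digits $s_j$ are independent and uniform. The function
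$$g_i(r)=\nu_i((-\infty,r])-\tfrac12$$
is continuous, odd and nondecreasing. It satisfies $|g_i|\le1/2$ and is locally constant outside $P_i$. Write $\ell(r)=\log_2(4/r)$.

**Lemma 5** *Let $0<r\le1$.*

1. *$P_i$ is covered by at most $\ell(r)$ intervals of length $r$, and $g_i(r)\ge1/(2\ell(r))$.*
2. *$g_i$ takes at most $\ell(r)+1$ values at points whose distance from $P_i$ exceeds $r$.*
3. *For sufficiently small $r$, at least one of the sets $P_1-P_1$ and $P_2-P_2$ is disjoint from $[r^3,r^{1/2}]$.*

*Proof* Let $j\ge0$ be the least integer with $4\lambda_{j+1}\le r$. Then $3^j\le10^j\le\ell(r)$ and $\sum_{m>j}\lambda_m\le r/2$. Fixing the digits of index at most $j$ gives a cover of $P_i$ by at most $3^j$ intervals of length $r$, centred at points of $P_i$. The interval centred at $0$ has $\nu_i$-measure at least $3^{-j}$. The function $g_i$ is constant on each component of the complement of the cover. This proves statements 1 and 2.

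If two points of $P_i$ first differ at the digit of index $j$, their distance lies in $[\lambda_j/2,3\lambda_j]$. Suppose that both difference sets meet $[r^3,r^{1/2}]$. The corresponding indices have different parities, so we may call them $j<j'$. Then
$$r^3\le3\lambda_{j'}\le3\lambda_j^{10}\le3\cdot2^{10}r^5,$$
which is false for small $r$. ∎

Write $x=(x_1,x_2,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and $\xi_i=x_i+\|z\|^2$. Let $G_i$ be a primitive of $g_i$, and define
$$f(x)=G_1(\xi_1)+G_2(\xi_2)+2\|z\|^2.$$
This function is convex by (2), and
$$\nabla f(x)=\Big(g_1(\xi_1),\ g_2(\xi_2),\ 2\big(2+g_1(\xi_1)+g_2(\xi_2)\big)z\Big).$$
The last component has norm between $2\|z\|$ and $6\|z\|$. The gradient vanishes only at the origin, so $u=\nabla f/\|\nabla f\|$ is continuous elsewhere.

Put
$$M(x)=\max_i|\xi_i|,\qquad \Delta(x)=\max_i\operatorname{dist}(\xi_i,P_i).$$
Since $0\in P_i$, we have $\Delta\le M$. For $0<\rho\le1/4$, let $\delta=\rho^{2n}$ and define
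$$Q_\rho=\{x:\|z\|<\rho,\ M(x)<\delta^3\},$$
$$\beta_\rho(x)=\begin{cases}\displaystyle\chi\left(\max\left\{\frac{M(x)}{\delta^3},\frac{\Delta(x)}{(\rho-\|z\|)^3}\right\}\right)&\text{if }\|z\|<\rho,\\[8pt] 1&\text{if }\|z\|\ge\rho.\end{cases}$$
We have $\|x\|\le2\rho$ on $Q_\rho$, and $\beta_\rho=1$ outside $Q_\rho$. Also, $\beta_\rho=0$ on the neighbourhood $\{\|z\|\le\rho/2,\ M\le\delta^3/2\}$ of the origin.

**Lemma 6** *The function $\beta_\rho$ is hemicontinuous.*

*Proof* It is continuous where $\|z\|\ne\rho$, and it equals $1$ near every point with $\|z\|=\rho$ and $\Delta>0$. It remains to consider a point $d$ with $\|z\|=\rho$ and $\xi_i(d)\in P_i$ for $i=1,2$. Let $v=(v_1,v_2,v_z)$ be a unit vector. We show that $\beta_\rho(d+sv)=1$ for small $|s|$.

This is clear if $v_z=0$. Otherwise,
$$\xi_i(d+sv)-\xi_i(d)=\alpha_is+\|v_z\|^2s^2$$
for some constants $\alpha_i$. Whether or not $\alpha_i$ vanishes, the absolute value of this difference lies in $[2|s|^3,|s|^{1/2}/2]$ for all small $s\ne0$.

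Suppose that $\beta_\rho(d+sv)<1$. At this point $0<\rho-\|z\|\le|s|$, so $\Delta(d+sv)<|s|^3$. Choose $p_i\in P_i$ within distance $|s|^3$ of $\xi_i(d+sv)$. Then
$$|p_i-\xi_i(d)|\in[|s|^3,|s|^{1/2}]\qquad\text{for both } i=1,2.$$
For small $|s|$, this contradicts statement 3 of Lemma 5. ∎

**Lemma 7** *If $H$ is $L$-Lipschitz on the unit ball, then*
$$\big|\{H(x)+su(x):\ 0<\beta_\rho(x)<1,\ 0\le s\le L\}\big|\le c\rho^{1/2},$$
*where $c$ depends only on $n$ and $L$.*

*Proof* The value of $c$ may change from line to line. If $0<\beta_\rho(x)<1$, then $x\in Q_\rho$ and the maximum in the definition of $\beta_\rho$ lies in $(1/2,1)$. There are two cases.

*Case 1: $M(x)>\delta^3/2$.* Lemma 5 gives $\|\nabla f(x)\|\ge1/(2\ell(\delta^3/2))$. So the $z$-component of $u(x)$ has norm at most
$$12\rho\,\ell(\delta^3/2)\le c\rho^{1/2}.$$
Moreover, $\|H(x)-H(0)\|\le2L\rho$. The points $H(x)+su(x)$ thus lie in the intersection of a ball of radius $2L$ with a slab of width $c\rho^{1/2}$. They form a set of measure at most $c\rho^{1/2}$.

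*Case 2: $\tau^3/2<\Delta(x)<\tau^3$, where $\tau=\rho-\|z\|$.* Since $\Delta\le M<\delta^3$, we have $\tau<2\delta$. In particular, $\|z\|\ge\rho/2$ and $\|\nabla f(x)\|\ge\rho$.

Fix $r=2^{1-m}\delta$ with an integer $m\ge0$, and consider the points with $r/2<\tau\le r$. They satisfy $r^3/16<\Delta<r^3$. Using Lemma 5, we obtain the following.

- Each of $\xi_1$ and $\xi_2$ lies in one of at most $\ell(r)$ intervals of length $3r$.
- For at least one index $i$, the number $g_i(\xi_i)$ takes one of at most $\ell(r^3/16)+1$ values.
- For the other index, this number lies in one of at most $2/r$ intervals of length $r$.
- The vector $z$ lies in a shell of thickness $r$ in $\mathbb R^{n-2}$, which is covered by $cr^{3-n}$ balls of radius $r$.

The points under consideration therefore split into at most $c\,\ell(r)^3r^{2-n}$ classes, in each of which $x$ and $\nabla f(x)$ vary by at most $cr$. Within a class, $u(x)$ varies by at most $cr/\rho$. The corresponding points $H(x)+su(x)$ lie within distance $cr/\rho$ of one segment of length $L$. Since $r\le\rho$, they form a set of measure at most $c(r/\rho)^{n-1}$.

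Summing over the classes and over the dyadic values of $r$, we bound the contribution of Case 2 by
$$c\rho^{1-n}\sum_r r\,\ell(r)^3\le c\rho^{1-n}\delta^{1/2}=c\rho.\qquad∎$$

*Proof of Theorem 4* Choose $\rho_k\in(0,1/4]$, $k\ge1$, decreasing so fast that
$$Q_{\rho_{k+1}}\subset\{\beta_{\rho_k}=0\},\qquad \rho_k^{1/2}\le2^{-k}\omega(4^{-k}).$$
Write $Q_k=Q_{\rho_k}$ and $\beta_k=\beta_{\rho_k}$. The sets $Q_k$ are neighbourhoods of the origin that decrease to $\{0\}$. Define
$$b=\sum_{k\ge1}2^{-k}\beta_k,\qquad F(x)=b(x)u(x)\quad(x\neq0),\qquad F(0)=0.$$
The series converges uniformly, so $b$ is hemicontinuous by Lemma 6. We have $b=1$ outside $Q_1$, and
$$b=2^{-k}(1+\beta_k)\quad\text{on }Q_k\setminus Q_{k+1}. \tag{4}$$
Hence $b>0$ outside the origin, and $b(x)\to0$ as $x\to0$. It follows that $F$ is bounded, pseudomonotone, hemicontinuous and continuous at its only zero. Also, $\langle\nabla f(x),x\rangle\ge f(x)-f(0)>0$ for $x\ne0$. This proves properties 1 and 2.

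Fix $H$ and $R$. By (1), there is $L\ge1$, independent of $\epsilon$, such that $\|w-H(x)\|\le L$ whenever $\|w\|\le R$ and $x$ solves (PEP). Enlarge $L$ so that $H$ is $L$-Lipschitz on the unit ball.

Let $\epsilon<L^{-2}$, and let $x$ solve (PEP) with $\|w\|\le R$ and $w\ne H(0)$. Then $x\ne0$ and
$$w=H(x)+\frac{b(x)}{\epsilon}u(x),\qquad b(x)\le L\epsilon<1.$$
By (4), $x\in Q_k\setminus Q_{k+1}$ for some $k$ with $2^{-k}\le L\epsilon$.

If $0<\beta_k(x)<1$, then $w$ belongs to the set in Lemma 7 with $\rho=\rho_k$. Otherwise, $\|w-H(x)\|$ equals $2^{-k}/\epsilon$ or $2^{1-k}/\epsilon$, and it is at most $L$. Since $\|H(x)-H(0)\|\le2L\rho_k$, the vector $w$ then lies in one of two spherical shells about $H(0)$, of total measure at most $c\rho_k$.

For all these $k$ we have $4^{-k}\le L^2\epsilon^2\le\epsilon$. Therefore
$$\big|\{w\in W_\epsilon:\|w\|\le R\}\big|\le c\sum_{2^{-k}\le L\epsilon}\rho_k^{1/2}\le2cL\epsilon\,\omega(\epsilon).$$
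The right-hand side is at most $\omega(\epsilon)$ for small $\epsilon$. ∎

**Corollary 1** *Let $n\ge3$ and let $(\epsilon_k)$ be any sequence of positive numbers tending to zero. There is an operator $F$ with properties 1 and 2 of Theorem 4 such that, for every locally Lipschitz $H$ satisfying (H) and almost every $w$, problem (PEP) with $\epsilon=\epsilon_k$ is solvable for only finitely many $k$.*

*Proof* The function $\omega(\epsilon)=\min\big(\{1\}\cup\{2^{-k}:\epsilon_k\ge\epsilon\}\big)$ is positive and nondecreasing, and $\omega(\epsilon_k)\le2^{-k}$. Apply Theorem 4, and then the Borel–Cantelli lemma in each ball of integer radius. ∎

To summarize, for $n\ge2$ the semicontinuity of $\psi$ on $K$ in [1, Theorem 3] cannot be replaced by hemicontinuity, even if semicontinuity is kept on the coercivity set of $\psi$ itself. Under (F) and (H), an arbitrarily small random perturbation of $w$, with an absolutely continuous distribution, restores solvability almost surely in the plane. From dimension three on it need not do so, although the solvable problems remain dense.

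Theorems 2 and 3 concern suitably chosen penalized solutions and make no claim about the convergence of every choice. We have also not determined whether some Hölder condition on $F/\|F\|$ can replace the Lipschitz condition in Theorem 3.
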